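# Linear-Size Sparse Semi-supervised Learning and the Price of Insensitive Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many weighted unlabeled examples must be kept, before any label is seen, to preserve a multi-view regularizer within a factor $1\pm\delta$. Suppose the kernels are bounded, and let $\kappa\ge1$ be the ratio of the multi-view regularization coefficient to the norm regularization coefficient. We prove that $O(\kappa/\delta^2)$ examples suffice in any dimension, simultaneously for all even negative definite losses bounded by the squared loss. This extends linear-size spectral sparsification to losses such as pseudo-Huber, log-cosh and Cauchy. For fixed $\delta$, size $O(\kappa)$ also suffices for all convex functions of the squared disagreement whose slopes lie in a fixed interval $[\alpha,1]$ with $\alpha>0$. For the squared $\varepsilon$-insensitive loss, in contrast, the worst-case size at fixed $\delta$ is $\Theta(\kappa\log\kappa)$.

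The linear bounds are existence results. They follow from a general criterion that turns the Rademacher complexity of a truncated cone into a multiplicative approximation, with no logarithmic loss. The criterion also shows that every sum $\sum_i|\langle w,a_i\rangle|^p$ on $\mathbf R^d$ with $0<p\le2$ is preserved within $1\pm\delta$ by $O(d/\delta^2)$ reweighted terms. The lower bound comes from an optimal lower bound on nets for large-margin halfspaces.

**Keywords:** semi-supervised learning, multi-view regularization, sparsification, insensitive loss, Rademacher complexity, negative definite function

## 1. Introduction

Kernel methods for semi-supervised learning usually add one regularization term for each unlabeled example. By the representer theorem (Kimeldorf and Wahba, 1971), each such term also adds a kernel function to the predictor. Prediction therefore becomes slower as more unlabeled data are collected.

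Tsang and Kwok (2007) and Szedmak and Shawe-Taylor (2007) addressed this difficulty with insensitive losses. Sun and Shawe-Taylor (2010) gave a framework for arbitrary convex functions of the squared disagreement between two views. Each unlabeled example receives a conjugate variable, and it is removed when that variable is zero. Their work leaves open how many examples are needed and how this number depends on the loss. We study these questions for subsets that preserve the whole regularizer, and hence serve every labeled task.

For the squared loss, careful selection beats random sampling by a logarithmic factor. Batson et al. (2012) proved that $O(d/\delta^2)$ terms suffice in dimension $d$, and dimension-free forms of their theorem are known (Cohen et al., 2016; Chkifa et al., 2026). The bounds for general losses are obtained by sampling and carry logarithmic factors (Srebro et al., 2010; Jambulapati et al., 2024; Alishahi et al., 2026). So do the classical bounds for $|r|^p$ with $p<2$ (Bourgain et al., 1989; Talagrand, 1990, 1995; Schechtman and Zvavitch, 2001). Reis and Rothvoss (2026) recently obtained size linear in $d$ for $p=1$. We know of no earlier linear bound for the other exponents below two.

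We show that linear size holds for a wide family of losses. The main tool is a criterion: a cone of nonnegative functions has small sparsifiers if its members, truncated at one, have small Rademacher complexity. For negative definite losses we verify the criterion by representing a sum of many losses through a single random predictor.

We also show that insensitive losses do not allow linear size. In the framework of Sun and Shawe-Taylor, the size is linear when the conjugate variables lie in $[\alpha,1]$ with $\alpha>0$. It is superlinear in the worst case when they vanish on an interval. Thus the flat region that produces sparse solutions for a given task makes the regularizer itself harder to sparsify.

Section 2 defines sparsifiers and collects standard tools. Section 3 proves the criterion, and Section 4 derives the linear bounds. Section 5 treats the $\varepsilon$-insensitive loss. Section 6 gives extensions, and Section 7 concludes.

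## 2. Sparse Multi-view Regularizers

Let $\mathcal H_1,\mathcal H_2$ be reproducing kernel Hilbert spaces with kernels $k_1,k_2$, and let $x_1,\dots,x_u$ be the unlabeled examples. In $\mathcal H=\mathcal H_1\oplus\mathcal H_2$ put $w=(f_1,f_2)$ and $a_i=(k_1(x_i,\cdot),-k_2(x_i,\cdot))$. The disagreement on $x_i$ is
$$r_i=\langle w,a_i\rangle=f_1(x_i)-f_2(x_i).$$
A loss is a function $L:\mathbf R\to[0,\infty)$ with $L(0)=0$. We consider the objective
$$J(w)=S(w)+\gamma_n\|w\|^2+\frac{\gamma_v}{u}\sum_{i=1}^uL(r_i), \tag{1}$$
where $S\ge0$ depends only on the predictions on $\ell$ labeled examples.

Except in Theorem 8, which needs no norm bound, we assume $\|a_i\|\le1$. Throughout, $\kappa=\gamma_v/\gamma_n\ge1$ and $0<\delta\le1/2$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

### 2.1 Sparsifiers

For weights $\beta\in[0,\infty)^u$ define
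$$\Psi_\beta(w)=\frac{\|w\|^2}{\kappa}+\sum_{i=1}^u\beta_iL(r_i).$$
Write $\Psi$ for the case $\beta_i=1/u$, so that $J=S+\gamma_v\Psi$.

**Definition 1** *The vector $\beta$ is a $\delta$-sparsifier for $L$ if $|\Psi_\beta(w)-\Psi(w)|\le\delta\Psi(w)$ for all $w\in\mathcal H$. Its size is the number of its nonzero entries.*

**Proposition 2** *Let $\beta$ be a $\delta$-sparsifier of size $s$. For any labeled data, every minimizer $\hat w$ of $J_\beta=S+\gamma_v\Psi_\beta$ uses at most $\ell+s$ kernel functions per view and satisfies $J(\hat w)\le\frac{1+\delta}{1-\delta}\inf J$.*

**Proof** The first claim is the representer theorem. The second follows from $(1-\delta)J\le J_\beta\le(1+\delta)J$. ■

### 2.2 Rademacher Complexity

Let $\sigma_i$ be independent uniform signs. For a bounded set $A\subset\mathbf R^m$ define the unnormalized complexity
$$\mathcal R(A)=\mathbb E\sup_{v\in A}\Big|\sum_{i=1}^m\sigma_iv_i\Big|.$$
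It is subadditive, it is unchanged by taking the closed convex hull, and it does not increase when coordinates are deleted. We also use the following standard facts (Dudley, 1978; McDiarmid, 1989; Ledoux and Talagrand, 1991).

**Lemma 3**

*(a) If each $g_i$ is $\lambda$-Lipschitz with $g_i(0)=0$, then $\mathcal R(\{(g_i(v_i))_i:v\in A\})\le2\lambda\mathcal R(A)$.*

*(b) If $\|a_i\|\le1$, then $\mathcal R(\{(\langle w,a_i\rangle)_i:\|w\|\le\rho\})\le\rho\sqrt m$.*

*(c) If $A\subset\{0,1\}^m$ has VC dimension at most $d$, where $d\ge1$, then $\mathcal R(A)\le C\sqrt{dm}$.*

*(d) If changing one of $m$ signs changes $Z(\sigma)$ by at most $b$, then each of the events $Z\ge\mathbb EZ+t$ and $Z\le\mathbb EZ-t$ has probability at most $\exp(-2t^2/(mb^2))$.*

## 3. A Truncation Criterion for Sparsity

We consider vectors $F=(F_0;F_1,\dots,F_u)$, where $F_0$ stands for the norm penalty and $F_i$ for the loss on example $i$. A cone is a set closed under addition and under multiplication by nonnegative numbers. Put $\tau(t)=\min(t,1)$.

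**Theorem 4** *Let $\mathcal F\subset[0,\infty)^{1+u}$ be a cone and let $D\ge1$. Suppose that for every $I\subset\{1,\dots,u\}$ and every $b\in[0,1]^I$,*
$$\mathcal R\big(\{(\tau(b_iF_i))_{i\in I}:F\in\mathcal F,\ F_0\le1\}\big)\le\sqrt{D|I|}. \tag{2}$$
*Then there is $\beta\in[0,\infty)^u$ with at most $CD/\delta^2$ nonzero entries such that*
$$\Big|\sum_{i=1}^u\Big(\beta_i-\frac1u\Big)F_i\Big|\le\delta\Big(F_0+\frac1u\sum_{i=1}^uF_i\Big)\qquad\text{for all }F\in\mathcal F. \tag{3}$$

The rest of this section proves the theorem. Sparsification by repeated partial colorings follows Reis and Rothvoss (2020), and the use of a random linear objective to find a coloring follows Eldan and Singh (2018). The new step is the minimax argument below, which allows us to estimate truncated functions only.

### 3.1 Partial Coloring

**Lemma 5** *Let $\mathcal G\subset[0,\infty)^{1+m}$ be a cone. Suppose that $A=\{(\tau(G_i))_{i=1}^m:G\in\mathcal G,\ G_0\le m\}$ satisfies $\mathcal R(A)\le R$, where $R>0$. Then there is $\xi\in[-1,1]^m$, with at least $m/500$ entries equal to $-1$, such that*
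$$\Big|\sum_{i=1}^m\xi_iG_i\Big|\le\frac{288R}{m}\sum_{i=0}^mG_i\qquad\text{for all }G\in\mathcal G.$$

**Proof** Write $|G|=\sum_{i=0}^mG_i$ and $\langle\xi,G\rangle=\sum_{i=1}^m\xi_iG_i$. Define the seminorm
$$\|\xi\|_{\mathcal G}=\sup\{|\langle\xi,G\rangle|:G\in\mathcal G,\ |G|\le1\}.$$

First, we find a vector of small seminorm that is close to a given sign vector. Fix $I\subset\{1,\dots,m\}$ and put
$$Z_I(\sigma)=\sup_{v,v'\in A}\Big|\sum_{i\in I}\sigma_iv_i(1-v_i')\Big|.$$
We have $v(1-v')=v-(v+v')^2/4+(v-v')^2/4$, and $t^2/4$ is $1$-Lipschitz on $[-2,2]$. Lemma 3(a) therefore gives $\mathbb EZ_I\le9R$.

For fixed $\sigma$ consider the convex sets
$$X=\{\xi\in[-1,1]^m:\ \xi_i=0\text{ for }i\notin I,\ \langle\sigma,\xi\rangle\ge|I|-m/4\},$$
$$Y=\{G^+-G^-:\ G^\pm\in\mathcal G,\ |G^+|+|G^-|\le m/4\}.$$
Given an element $G^+-G^-$ of $Y$, let $G=G^++G^-$. Set $\xi_i=\sigma_i(1-\tau(G_i))$ for $i\in I$ and $\xi_i=0$ otherwise. Then $\xi\in X$, because $\sum_i\tau(G_i)\le m/4$. If $\xi_i\ne0$, then $G_i<1$ and so $G_i^\pm=\tau(G_i^\pm)$. The truncations of $G^+$, $G^-$ and $G$ all belong to $A$. Hence $\langle\xi,G^+-G^-\rangle\le2Z_I$.

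The pairing is bilinear and $X$ is compact. By the minimax theorem, a single $\xi\in X$ satisfies $\langle\xi,y\rangle\le2Z_I$ for all $y\in Y$. This vector has $\|\xi\|_{\mathcal G}\le8Z_I/m$.

Next, we choose the signs. Let $\lambda=m^2/(288R)$ and
$$\Phi_I(\sigma)=\max\{\langle\sigma,\xi\rangle-\lambda\|\xi\|_{\mathcal G}:\ \xi\in[-1,1]^m\text{ supported on }I\}.$$
For $|I|\ge(1-1/250)m$, the first step gives
$$\mathbb E\Phi_I\ge|I|-\frac m4-\frac{72\lambda R}{m}=|I|-\frac m2\ge\frac m4.$$
Changing one sign changes $\Phi_I$ by at most $2$. Thus $\Pr(\Phi_I\le0)\le e^{-m/32}$ by Lemma 3(d). There are at most $(250e)^{m/250}<e^{m/32}$ such sets $I$. We can therefore fix $\sigma$ with $\Phi_I(\sigma)>0$ for all of them.

Finally, let $\xi$ maximize $\langle\sigma,\xi\rangle-\lambda\|\xi\|_{\mathcal G}$ over the whole cube. Comparison with zero gives $\|\xi\|_{\mathcal G}\le m/\lambda=288R/m$. Let $I=\{i:|\xi_i|<1\}$, and suppose that $|I|\ge(1-1/250)m$. Then some $\zeta$ supported on $I$ has $\langle\sigma,\zeta\rangle>\lambda\|\zeta\|_{\mathcal G}$. For small $t>0$ the vector $\xi+t\zeta$ lies in the cube, and by the triangle inequality it has a larger objective. This is a contradiction.

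Thus more than $m/250$ entries of $\xi$ are $\pm1$. One of $\xi$ and $-\xi$ has the required properties. ■

### 3.2 Iterative Removal

**Proof of Theorem 4** Enlarge $\mathcal F$ by adding nonnegative multiples of $(1;1,\dots,1)$ to its elements. For $0\le t\le1$ we have $\tau(b_i(F_i+t))=\tau(\tau(b_iF_i)+tb_i)$. By Lemma 3(a), the enlarged cone satisfies (2) with right side $4\sqrt{D|I|}$.

Start from $\beta_i=1/u$. Suppose the current $\beta$ satisfies (3) and has $n\ge2$ nonzero entries. Applying (3) to the vector of ones gives $\sum_i\beta_i\le2$. Let $I$ index the $m=\lfloor n/2\rfloor$ smallest nonzero weights. Each of them is at most $2/m$, so $b_i=m\beta_i/2\le1$ for $i\in I$.

Consider the cone $\mathcal G=\{(F_0;(\beta_iF_i)_{i\in I}):F\in\mathcal F\}$. If $F_0\le m$, then $F'=F/m$ has $F_0'\le1$, and $\tau(\beta_iF_i)=\tau(2\tau(b_iF'_i))$. Hence Lemma 5 applies with $R=16\sqrt{Dm}$. Replace $\beta_i$ by $\beta_i(1+\xi_i)$ for $i\in I$.

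The new weights are nonnegative, and at least $n/1500$ further entries are zero. For every $F\in\mathcal F$, the quantity $F_0+\sum_i\beta_iF_i$ changes by a factor within $1\pm C\sqrt{D/n}$.

Repeat while $n>C_1D/\delta^2$. The values of $n$ decrease geometrically, so the relative errors sum to at most $\delta/2$ if the constant $C_1$ is large enough. The accumulated factor stays in $[1-\delta/2,e^{\delta/2}]$. Thus (3) holds after every step. ■

## 4. Losses with Sparsifiers of Linear Size

To apply Theorem 4 we must control sums of arbitrarily many loss vectors. We use the fact that the exponential of minus a negative definite function is a characteristic function (Schoenberg, 1938). Random superpositions play a related role in the factorization theory of Maurey (1974).

### 4.1 Negative Definite Losses

Let $c_\omega(r)=2(1-\cos\omega r)/\omega^2$ for $\omega>0$, and let $c_0(r)=r^2$. Consider the losses
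$$L(r)=\int_{[0,\infty)}c_\omega(r)\,d\nu(\omega), \tag{4}$$
where $\nu$ is a nonnegative measure of mass at most one. By the Lévy–Khintchine formula, these are exactly the continuous even negative definite functions with $L(r)\le r^2$. Examples are
$$r^2,\qquad2(\sqrt{1+r^2}-1),\qquad2\ln\cosh r,\qquad\ln(1+r^2),\qquad1-e^{-r^2}.$$

**Theorem 6** *There is one weight vector of size at most $C\kappa/\delta^2$ that is a $\delta$-sparsifier for every loss of the form (4).*

**Proof** Let $\mathcal F$ be the cone of all finite sums
$$F_0=\sum_j\lambda_j\frac{\|w_j\|^2}{2\kappa},\qquad F_i=\sum_j\lambda_j(1-\cos\langle w_j,a_i\rangle),$$
with $\lambda_j\ge0$ and $w_j\in\mathcal H$. We verify (2) on a set $I$ of size $m$.

Let $F_0\le1$ and $t>0$. Put $W=\sum_j(N_j-N_j')w_j$, where all $N_j,N'_j$ are independent and Poisson with mean $t\lambda_j/2$. Then
$$\mathbb E\cos\langle W,a_i\rangle=e^{-tF_i},\qquad\mathbb E\|W\|^2\le2\kappa t=:\rho^2. \tag{5}$$
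Define
$$U(b)=\sup_{\|w\|\le b}\Big|\sum_{i\in I}\sigma_i(1-\cos\langle w,a_i\rangle)\Big|.$$
Lemma 3(a) and (b) give $\mathbb EU(b)\le2b\sqrt m$. By Markov's inequality, $\Pr(\|W\|>2^{l-1}\rho)\le4^{1-l}$. Splitting according to the norm of $W$, we obtain for every $\sigma$
$$\Big|\sum_{i\in I}\sigma_i(1-e^{-tF_i})\Big|\le\mathbb E_WU(\|W\|)\le\sum_{l\ge0}4^{1-l}U(2^l\rho).$$
The right side does not depend on $F$. Hence the vectors $(1-e^{-tF_i})_{i\in I}$ with $F_0\le1$ have complexity at most $16\sqrt{2\kappa tm}$.

Now use the identity
$$\ln(1+F_i)=\int_0^\infty(1-e^{-tF_i})e^{-t}\,\frac{dt}t.$$
It shows that the vectors $(\ln(1+F_i))_{i\in I}$ have complexity at most $16\sqrt{2\pi\kappa m}$. For $0\le b_i\le1$, the map $g\mapsto\tau(b_i(e^g-1))$ is $2$-Lipschitz on $[0,\infty)$ and vanishes at zero. Lemma 3(a) gives (2) with $D=C\kappa$.

Take $\beta$ from Theorem 4. Applying (3) with the single predictor $w_1=\omega w$ and $\lambda_1=2/\omega^2$ gives
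$$\Big|\sum_i\Big(\beta_i-\frac1u\Big)c_\omega(r_i)\Big|\le\delta\Big(\frac{\|w\|^2}\kappa+\frac1u\sum_ic_\omega(r_i)\Big). \tag{6}$$
This extends to $\omega=0$ by continuity. Integration against $\nu$ completes the proof. ■

### 4.2 Conjugate Variables Bounded Away from Zero

The framework of Sun and Shawe-Taylor (2010) uses losses
$$L(r)=\varphi(r^2)=\sup_z\{zr^2-\varphi^*(z)\}$$
with $\varphi$ convex. The optimal conjugate variable $z$ is a slope of $\varphi$. Such losses need not be negative definite, but signed combinations of the functions $c_\omega$ approximate them.

**Theorem 7** *For $0<\alpha\le1$ there is a constant $C(\alpha,\delta)$, depending only on $\alpha$ and $\delta$, with the following property. One weight vector of size at most $C(\alpha,\delta)\kappa$ is a $\delta$-sparsifier for all losses $\varphi(r^2)$ such that $\varphi$ is convex on $[0,\infty)$, $\varphi(0)=0$, and all slopes of $\varphi$ lie in $[\alpha,1]$.*

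**Proof** Such a loss can be written as $L(r)=\int(r^2-\theta)_+\,d\mu(\theta)$, where $\mu$ is a nonnegative measure on $[0,\infty)$ of mass at most one. Put $Q(w)=\|w\|^2/\kappa+u^{-1}\sum_ir_i^2$. Since $L(r)\ge\alpha r^2$, we have $\Psi\ge\alpha Q$. It therefore suffices to obtain
$$\Big|\sum_i\Big(\beta_i-\frac1u\Big)(r_i^2-\theta)_+\Big|\le\alpha\delta Q(w) \tag{7}$$
for all $w$ and all $\theta\ge0$. By scaling and continuity we may take $\theta=1$.

Smooth $(r^2-1)_+$ near $\pm1$ to obtain an even $C^\infty$ function $g$ such that $g(r)=0$ for $|r|\le1/2$, $g(r)=r^2-1$ for $|r|\ge2$, and
$$|g(r)-(r^2-1)_+|\le\alpha\delta r^2/6.$$
The function $g''/2-1$ is even, smooth and compactly supported, so its Fourier transform is integrable. Hence $g''(r)=2\int\cos(\omega r)\,d\nu(\omega)$ for a finite signed measure $\nu$ on $[0,\infty)$. Its total variation $V\ge1$ depends only on $\alpha\delta$. Integrating twice gives $g=\int c_\omega\,d\nu$.

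Apply Theorem 6 with accuracy $\alpha\delta/(2V)$. Since $c_\omega(r)\le r^2$, inequality (6) bounds the error for $g$ by $\alpha\delta Q/2$. The case $\omega=0$ also gives $\sum_i\beta_ir_i^2\le2Q$. Replacing $g$ by $(r^2-1)_+$ therefore adds at most $(\alpha\delta/6)\cdot3Q$ to the error. This proves (7). ■

### 4.3 Power Losses

In finite dimension, power losses need neither a norm penalty nor a bound on the data.

**Theorem 8** *Let $0<p\le2$ and let $a_1,\dots,a_u\in\mathbf R^d$ be arbitrary. There are nonnegative weights $\beta_i$, at most $Cd/\delta^2$ of them nonzero, such that for all $w\in\mathbf R^d$,*
$$(1-\delta)\sum_i|\langle w,a_i\rangle|^p\le\sum_i\beta_i|\langle w,a_i\rangle|^p\le(1+\delta)\sum_i|\langle w,a_i\rangle|^p.$$
*The constant $C$ does not depend on $p$.*

**Proof** Let $\mathcal F$ consist of the vectors with $F_0=0$ and $F_i=\sum_j|\langle w_j,a_i\rangle|^p$, for finite families $(w_j)$. This is a cone. In (2) we can absorb $b_i$ by replacing $a_i$ with $b_i^{1/p}a_i$, so we assume $b_i=1$.

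Let $Z_j$ be independent symmetric $p$-stable variables with characteristic function $e^{-|t|^p}$, and put $W=\sum_jZ_jw_j$. Then $\langle W,a_i\rangle$ has characteristic function $e^{-|t|^pF_i}$. Averaging over a standard Gaussian value $t=g$ gives
$$\mathbb E_W\big[1-e^{-\langle W,a_i\rangle^2/2}\big]=H(F_i),\qquad H(y):=1-\mathbb E_ge^{-|g|^py}.$$
Also,
$$1-e^{-r^2/2}=\int_0^\infty\mathbf 1\{|r|>t\}\,te^{-t^2/2}\,dt.$$
Thus $(H(F_i))_{i\in I}$ is an average of vectors $(\mathbf 1\{|\langle w,a_i\rangle|>1\})_{i\in I}$. These are indicators of unions of two halfspaces, a class of VC dimension at most $Cd$. By Lemma 3(c), the vectors $(H(F_i))_{i\in I}$ have complexity at most $C\sqrt{d|I|}$.

The function $H$ is increasing and $H(0)=0$. For $0\le y\le1$,
$$H'(y)=\mathbb E|g|^pe^{-|g|^py}\ge\frac1{4e}\Pr\big(\tfrac12\le|g|\le1\big)\ge c.$$
Hence $\tau(y)$ is a $C$-Lipschitz function of $H(y)$ that vanishes at zero. Lemma 3(a) gives (2) with $D=Cd$. Apply Theorem 4 and multiply the weights by $u$. ■

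## 5. The ε-insensitive Loss

The sparse multi-view SVM uses $L(r)=(|r|-\varepsilon)_+^2$. This loss is convex, has a Lipschitz derivative, and is bounded by $r^2$. Nevertheless it requires an additional logarithm, however the examples and weights are chosen.

**Theorem 9**

*(i) There is one weight vector of size at most $C\kappa\delta^{-2}\ln(\kappa/\delta)$ that is a $\delta$-sparsifier for $(|r|-\varepsilon)_+^2$ for every $\varepsilon\ge0$.*

*(ii) Let $\varepsilon>0$, and let $L$ be any loss that vanishes on $[0,\varepsilon]$ and has $L(4\varepsilon/3)>0$. There is $c_L>0$ such that, for all sufficiently large $\kappa$, there are data with linear kernels for which every $\frac12$-sparsifier has size at least $c_L\kappa\ln\kappa$.*

Sections 5.1 and 5.2 prove the lower bound, and Section 5.3 proves the upper bound.

### 5.1 A Configuration with Constant Margin

**Theorem 10** *For every sufficiently small $\eta>0$ there is a finite set $P$ of unit vectors with the following property. For each $N\subset P$ with $|N|\le c\eta^{-1}\ln(1/\eta)$, there are a unit vector $v$ and a set $E\subset P\setminus N$ such that $|E|\ge\eta|P|$ and*
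$$\langle v,a\rangle=\tfrac12\quad(a\in E),\qquad0\le\langle v,a\rangle\le\tfrac38\quad(a\in P\setminus E).$$

The construction uses subspace polynomials, as do the list-decoding lower bounds of Ben-Sasson et al. (2010). Passing to a random subset of a structured configuration is an idea used for planar nets by Balogh and Solymosi (2018). We analyze that subset with the following inequality.

**Lemma 11 (Finner, 1992)** *Suppose each of finitely many events $A_j$ is determined by a specified subset of a family of independent random variables, and each variable belongs to at most $\Delta$ of these subsets. Then $\Pr(\bigcap_jA_j)\le\prod_j\Pr(A_j)^{1/\Delta}$.*

**Proof of Theorem 10** First, we construct a hypergraph. Let $q$ be a large power of two, and put
$$K=\frac q{32}\log_2q,\qquad M=q^{3q/16}=64^K,\qquad n=KM.$$
The field $\mathbf F_q$ has $(q-1)(q-2)/6\ge K$ subspaces of codimension two over $\mathbf F_2$. Fix $K$ of them. For such a subspace $T$, the polynomial $\prod_{t\in T}(X-t)$ contains only monomials whose degrees are powers of two. It therefore equals $X^{q/4}+R_T(X)$ with $\deg R_T\le q/8$. Distinct subspaces give distinct polynomials $R_T$.

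The vertices are the $n$ pairs $(T,Y)$, where $T$ is one of the fixed subspaces and $Y\in\mathbf F_q[X]$ has degree less than $3q/16$. For each pair of polynomials with $\deg A<3q/16$ and $\deg B<q/16$, there is an edge
$$e_{A,B}=\{(T,A+BR_T):T\text{ is one of the fixed subspaces}\}.$$
Every edge has $K$ vertices. Every vertex lies in $q^{q/16}=4^K$ edges, since $B$ can be chosen freely and then determines $A$. If $e_{A,B}$ and $e_{A',B'}$ share vertices over two subspaces $T\ne T'$, then $(B-B')(R_T-R_{T'})=0$, which forces $(A,B)=(A',B')$. Thus distinct edges share at most one vertex.

Next, we represent the hypergraph in Euclidean space, with coordinates indexed by $\mathbf F_q\times\mathbf F_q$. Represent $(T,Y)$ by the indicator of $\{(t,Y(t)):t\in T\}$, divided by $\sqrt q/2$. Represent $e_{A,B}$ by the indicator of
$$\{(t,A(t)+B(t)t^{q/4}):t\in\mathbf F_q\},$$
divided by $\sqrt q$. Both are unit vectors. On $T$ we have $t^{q/4}=R_T(t)$, so their inner product is
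$$\frac2q\,\big|\{t\in T:Y(t)=(A+BR_T)(t)\}\big|.$$
This equals $1/2$ if the vertex belongs to the edge. Otherwise the two polynomials are distinct and have degree less than $3q/16$, so the inner product lies in $[0,3/8]$.

Now form $P_0$ by keeping each vertex independently with probability $1/2$. Call an edge *heavy* if at least $K/4$ of its vertices are kept. Call a vertex set $N$ *avoidable* if there is a family of at least $2^KM/4$ edges, all disjoint from $N$, in which each vertex lies in at most $2^{K+2}$ edges. Avoidability is a deterministic property, and it passes to subsets. We show that two events have probability tending to one as $q\to\infty$.

*The set $P_0$ is avoidable.* Fix a vertex, and count the edges through it whose other vertices are all outside $P_0$. The edges through the vertex are otherwise disjoint, so the count is binomial with mean $4^K2^{1-K}=2^{K+1}$. By the Chernoff bound, all $n$ counts lie in $[2^K,2^{K+2}]$ except with probability $2n\exp(-2^K/4)$. With probability tending to one, at least $M/4$ vertices over the first subspace are outside $P_0$. On these events, the edges disjoint from $P_0$ form the required family.

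*Every avoidable $N$ with $|N|\le n/2000$ is disjoint from a heavy edge.* Fix such an $N$ and a family witnessing avoidability. By Hoeffding's inequality, an edge fails to be heavy with probability at most $e^{-K/8}$. By Lemma 11, the probability that the family contains no heavy edge is at most
$$\exp\Big(-\frac K8\cdot\frac{2^KM/4}{2^{K+2}}\Big)=e^{-n/128}.$$
There are at most $(2000e)^{n/2000}\le e^{n/200}$ choices of $N$, so a union bound proves the claim.

Fix $P_0$ for which both events hold. All its subsets are avoidable. Hence each subset of size at most $n/2000$ is disjoint from a heavy edge.

Finally, choose the largest $q$ with $4M\le1/\eta$. Doubling $q$ multiplies $K$ by at most three, so $K\ge c\ln(1/\eta)$. Let $P$ consist of $h=\lfloor1/(4M\eta)\rfloor$ copies of $P_0$ in mutually orthogonal spaces. If $|N|\le hn/2000$, some copy contains at most $n/2000$ points of $N$. In that copy take a heavy edge disjoint from $N$. Let $v$ be its vector, and let $E$ be its set of kept vertices. Then
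$$\frac{|E|}{|P|}\ge\frac{K/4}{hKM}\ge\eta.$$
Since $h\ge1/(8M\eta)$, we have $hn/2000\ge K/(16000\eta)$, which completes the proof. ■

### 5.2 Bounding the Size Below

**Proof of Theorem 9(ii)** Apply Theorem 10 with $\eta=8\varepsilon^2/(\kappa L(4\varepsilon/3))$. Let the points of $P$ be the first-view features of the unlabeled examples, and let their second-view features be zero.

Suppose $\beta$ has size at most $c\eta^{-1}\ln(1/\eta)$. Take the vector $v$ associated with its support, and put $w=(8\varepsilon/3)(v,0)$. Every retained example has $0\le r_i\le\varepsilon$, whereas at least an $\eta$ fraction of all examples have $r_i=4\varepsilon/3$. Therefore
$$\Psi_\beta(w)=\frac{64\varepsilon^2}{9\kappa},\qquad\Psi(w)\ge\frac{64\varepsilon^2}{9\kappa}+\frac{8\varepsilon^2}\kappa>2\Psi_\beta(w).$$
Thus $\beta$ is not a $\frac12$-sparsifier. ■

### 5.3 Bounding the Size Above

We need a version of the inequality of Rudelson (1999) for positive parts. Its proof encodes a predictor by perceptron updates, an idea used for covering numbers by Zhang (2002).

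**Lemma 12** *Let $m\ge2$ and $\|a_1\|,\dots,\|a_m\|\le1$, and put $h_i(w)=\langle w,a_i\rangle_+$. With probability at least $3/4$, all $w$ with $\|w\|\le1$ satisfy*
$$\Big|\sum_i\sigma_ih_i(w)^2\Big|\le C\sqrt{\ln m}\,\Big(\sum_ih_i(w)^2\Big)^{1/2}+\frac9m.$$

**Proof** Let $t_j=2^{-j}$ and $j_0=\lceil\log_2m\rceil$. Given $w$, start from $v=0$ and perform rounds $j=1,\dots,j_0$. In round $j$, as long as some $i$ has $|\langle w-v,a_i\rangle|>t_j$, add $t_j\operatorname{sgn}(\langle w-v,a_i\rangle)a_i$ to $v$. Each update decreases $\|w-v\|^2$ by at least $t_j^2$. If round $j$ makes $N_j$ updates, then $\sum_jN_jt_j^2\le1$.

Let $v_j$ be the vector after round $j$. Let $I_j$ contain the indices outside $I_1\cup\dots\cup I_{j-1}$ with $\langle v_j,a_i\rangle\ge2t_j$. Then
$$t_j\le h_i(w)\le6t_j\qquad(i\in I_j).$$
Indices in none of these sets have $h_i(w)\le3/m$, so together they contribute at most $9/m$.

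Record each update by its index and sign, and mark the end of each round. The record of the first $j$ rounds determines $j$ and $I_j$. It is a word of length $l_j=j+N_1+\dots+N_j$ over an alphabet of size $2m+1$, and
$$\sum_jt_j^2l_j\le\sum_jj4^{-j}+\frac43\sum_jN_jt_j^2\le2. \tag{8}$$

For a fixed record of length $l$, with associated pair $(j,I)$, define
$$Z=\sup_{\|w'\|\le1}\Big|\sum_{i\in I}\sigma_i\min(h_i(w'),6t_j)^2\Big|.$$
Lemma 3(a) and (b) give $\mathbb EZ\le24t_j\sqrt{|I|}$. Changing one sign changes $Z$ by at most $72t_j^2$. By Lemma 3(d),
$$Z\le24t_j\sqrt{|I|}+36t_j^2\sqrt{2|I|\,l\ln(10m+5)}$$
except with probability $(10m+5)^{-l}$. Summed over all records, these probabilities are at most $\sum_{l\ge1}5^{-l}=1/4$.

Suppose all these inequalities hold, and put $E_j=\sum_{i\in I_j}h_i(w)^2\ge t_j^2|I_j|$. The sets $I_j$ contribute at most
$$\sum_{j=1}^{j_0}\Big(24\sqrt{E_j}+Ct_j\sqrt{l_jE_j\ln m}\Big).$$
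The Cauchy–Schwarz inequality and (8) bound this by $C\sqrt{\ln m}\,(\sum_jE_j)^{1/2}$. ■

**Proof of Theorem 9(i)** We maintain $m$ examples with a common weight $b\le1/m$, starting from $m=u$ and $b=1/u$. If $\varepsilon\ge\|w\|$, all losses vanish. Otherwise $\|(w,\varepsilon)\|^2\le2\|w\|^2$, and
$$L(r_i)=\langle(w,\varepsilon),(a_i,-1)\rangle_+^2+\langle(w,\varepsilon),(-a_i,-1)\rangle_+^2.$$
Apply Lemma 12 to both families $(\pm a_i,-1)/\sqrt2$. By homogeneity, there are signs such that for all $w$ and $\varepsilon$,
$$\Big|\sum_i\sigma_iL(r_i)\Big|\le C\sqrt{\ln m}\,\|w\|\Big(\sum_iL(r_i)\Big)^{1/2}+\frac{C\|w\|^2}m.$$
Keep the smaller sign class and double its weight. This changes $\Psi_\beta(w)$ by $b\,|\sum_i\sigma_iL(r_i)|$. For $m\ge\kappa$, the arithmetic-geometric mean inequality bounds the change by $C\sqrt{\kappa\ln m/m}\,\Psi_\beta(w)$.

Repeat while $m>C_1\kappa\delta^{-2}\ln(\kappa/\delta)$. The value of $m$ at least halves at each step. For large enough $C_1$ the relative errors sum to at most $\delta/2$, and the result is a $\delta$-sparsifier. ■

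## 6. Extensions

### 6.1 A Single Labeled Example

The lower bound persists if we ask only that the retained set give good solutions of (1) for every labeled task.

**Corollary 13** *Let $L(r)=(|r|-\varepsilon)_+^2$ with $0<\varepsilon\le1/4$, and let $S$ be the average hinge loss of the two views. Suppose $\gamma_n\le1/4$, $\Lambda\ge1$, and $\kappa'=\kappa\varepsilon^2/\Lambda$ is sufficiently large. There are unlabeled data with linear kernels for which the following holds. For every $\beta$ of size at most $c\kappa'\ln\kappa'$, there is a single labeled example such that the minimizer $\hat w$ of $J_\beta$ has $J(\hat w)>\Lambda\inf J$.*

**Proof** Use the data of Section 5.2 with $\eta=27/\kappa'$, and take $v$ for the support of $\beta$. Add a new coordinate direction $e$ to the first view, and put $t=8\varepsilon/3\le2/3$. The labeled example is positive. Its first-view feature is $\phi_1=tv+\sqrt{1-t^2}\,e$, and its second-view feature is a unit vector $\phi_2$.

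Since $\gamma_n\le1/4$, the unique minimizer of $S+\gamma_n\|w\|^2$ is $\hat w=(\phi_1,\phi_2)$. Its loss vanishes on the retained examples, so it is also the unique minimizer of $J_\beta$. On the full data, $J(\hat w)\ge\gamma_v\eta\varepsilon^2/9=3\Lambda\gamma_n$. The predictor $(e/\sqrt{1-t^2},\phi_2)$ has no hinge loss and no disagreement, and its objective is less than $3\gamma_n$. ■

### 6.2 Nets for Large-Margin Halfspaces

An $\eta$-net for a family of subsets of $P$ is a subset of $P$ that meets every member of size at least $\eta|P|$. Families of VC dimension $d$ have nets of size $O(d\eta^{-1}\ln(1/\eta))$. This is optimal in general (Komlós et al., 1992), and the logarithm is needed for halfspaces in $\mathbf R^4$ (Pach and Tardos, 2013). Those lower bounds impose no margin.

Say that a halfspace has margin $\gamma$ on $P$ if every point of $P$ is at distance at least $\gamma$ from its boundary. On a set of unit vectors such halfspaces have VC dimension $O(\gamma^{-2})$. The following bound therefore has the optimal order in both parameters.

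**Corollary 14** *For $0<\gamma\le1/16$ and sufficiently small $\eta$, there is a finite set of unit vectors on which every $\eta$-net for the halfspaces with margin $\gamma$ has size at least $c\gamma^{-2}\eta^{-1}\ln(1/\eta)$.*

**Proof** Let $k=\lfloor(16\gamma)^{-2}\rfloor$. Take $2k$ orthogonal copies of the set in Theorem 10 with parameter $2\eta$, and let $s$ be the size threshold given there. A set $N$ of size at most $ks$ has at most $s$ points in each of some $k$ copies. Add the corresponding $k$ vectors $v$ and divide by $\sqrt k$. The halfspace with this unit normal and threshold $7/(16\sqrt k)$ has margin $1/(16\sqrt k)\ge\gamma$. It contains at least an $\eta$ fraction of the points and is disjoint from $N$. ■

### 6.3 Manifold Regularization

The upper bounds use only that each $r_i$ is a bounded linear functional of $w$. For a graph regularizer $\sum_{\{i,j\}}L(f(x_i)-f(x_j))$, averaged over the edges, take one vector $k(x_i,\cdot)-k(x_j,\cdot)$ per edge. If $k(x,x)\le1/4$, these vectors have norm at most one, so Theorems 6, 7 and 9(i) apply. A sparsifier with $s$ edges retains at most $2s$ unlabeled examples.

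## 7. Conclusion

We studied how many unlabeled examples are needed to preserve a multi-view regularizer with bounded kernels. A criterion based on truncated cones gives size linear in $\kappa$ for negative definite losses bounded by $r^2$, and for conjugate losses with slopes in a fixed interval $[\alpha,1]$, $\alpha>0$. It gives size $O(d/\delta^2)$ for all power losses with $0<p\le2$ in dimension $d$. For the squared $\varepsilon$-insensitive loss, the worst-case size at fixed accuracy is $\Theta(\kappa\log\kappa)$.

The lower bounds concern subsets chosen before the labels, and do not restrict the sparsity of a solution for one given task. We have not given a polynomial-time construction of the linear-size sparsifiers, or determined the joint dependence on $\kappa$ and $\delta$ for the insensitive loss. Conjugate losses whose slope tends to zero at the origin, but which have no flat interval, also remain open.
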